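# A Short Proof of Stability of Solutions to Extremal Problems with a Regular λ-Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the minimization of a continuous function on a ball in $\mathbb R^n$ under continuous equality constraints. Suppose that, at some minimizer interior to the ball, the constraint mapping has a $\lambda$-truncation that is regular in a direction. Arutyunov, Zhukovskiy, and Tsarkov showed that approximate solutions then approach the solution set as uniform perturbations of the objective, shifts of the right-hand side, and the optimization error tend to zero. We give a short direct proof which follows only the signs of the constraint functions on the faces of a cube. Its only non-elementary ingredient is Brouwer's theorem. The same proof covers all uniformly small continuous perturbations of the constraints.

*Keywords*: equality constraints, stability of minimizers, $\lambda$-truncation, Poincaré–Miranda theorem

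## 1. INTRODUCTION

When the data of a constrained problem are perturbed, its minimizers can jump, because the feasible points near the old minimizer may disappear. For smooth equality constraints this is usually excluded by requiring the derivative to be surjective. Arutyunov, Zhukovskiy, and Tsarkov [1, Theorems 1, 2] proved stability under a weaker requirement: a weighted homogeneous principal part of the constraint mapping, called a $\lambda$-truncation, should have a regular zero.

Their proof has two layers. Stability lemmas are first established in Banach spaces, using a growth function, a uniform continuity condition, and a semicontinuous set-valued mapping. The feasible points that these lemmas require are then taken from Arutyunov's inverse function theorem [2], which is quoted without proof. In finite dimensions the first layer can be replaced by the classical compactness argument of Berge [3] (see also [4, Section 4.1]), but the second layer remains.

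Solvability theorems related to [2] appear in [5–7]; in particular, [5, 6] allow perturbations of the mapping itself. Halkin [8] used Brouwer's theorem for mappings differentiable at a single point. Sussmann [9] proved open mapping theorems for approximations that have a regular zero and are homogeneous under dilations, with one degree common to all components. Roubal [10] allows different degrees for $C^p$ mappings with equal weights on the variables. We take the idea of dilating a neighborhood of a regular zero from this literature, and our final passage to the limit is Berge's argument.

The purpose of this paper is to prove both theorems of [1] in one short argument, without any inverse function or open mapping theorem. Two observations make this possible. First, the dilation multiplies the components of the truncation by different positive factors, which do not affect their *signs*, and signs are all that the Poincaré–Miranda theorem needs. So the truncation never has to be inverted. Second, the dilation parameter can be *fixed* before the perturbation tends to zero. So we need no relation between the two, no estimate for the solutions, and no selection of feasible points.

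Section 2 contains the definitions, and Section 3 the theorem and its complete proof. In Section 4, which the proof does not use, we recover the estimate quoted in [1] and explain why a topological ingredient is unavoidable.

## 2. PRELIMINARIES

Let $B=B_R(x_0)\subset\mathbb R^n$ be the closed ball with center $x_0$ and radius $R>0$, let $\Sigma$ be a metric space, and fix $\sigma_0\in\Sigma$. For $\sigma\in\Sigma$ consider the problem

$$f(x,\sigma)\to\min,\qquad x\in\Phi(\sigma):=\{x\in B:\ F(x,\sigma)=0\}. \tag{1}$$

We abbreviate $f(x)=f(x,\sigma_0)$ and $F(x)=F(x,\sigma_0)$. Throughout, $f(\cdot,\sigma):B\to\mathbb R$ and $F(\cdot,\sigma):B\to\mathbb R^m$ are continuous for each $\sigma$, and

$$f(\cdot,\sigma)\to f,\quad F(\cdot,\sigma)\to F\quad\text{uniformly on }B\text{ as }\sigma\to\sigma_0. \tag{2}$$

Denote by $X_0$ the set of solutions to (1) for $\sigma=\sigma_0$. Points $x(\sigma)\in\Phi(\sigma)$, defined for $\sigma\ne\sigma_0$ near $\sigma_0$, are called *approximate solutions* if

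$$f(x(\sigma),\sigma)\leqslant f(x,\sigma)+\psi(\sigma)\qquad\forall x\in\Phi(\sigma), \tag{3}$$

where $\psi(\sigma)\geqslant0$ and $\psi(\sigma)\to0$ as $\sigma\to\sigma_0$.

We recall the notion of truncation from [1, 2]. Write $y^z=\prod_j y_j^{z_j}$ and $|y|^d=\prod_j|y_j|^{d_j}$, with $0^0=1$. Let $\lambda\in\mathbb R^n$ have positive coordinates.

**Definition 1.** A polynomial mapping $P:\mathbb R^n\to\mathbb R^m$ is a *$\lambda$-truncation* of $F$ at $\widetilde x$ if for each $i=1,\dots,m$ there is $\alpha_i>0$ with the following properties:

1) $P_i$ is a nonzero linear combination of monomials $y^z$ with $\langle\lambda,z\rangle=\alpha_i$;

2) there are $K>0$ and a finite set $Z_i$ of vectors $d\in[0,\infty)^n$ with $\langle\lambda,d\rangle>\alpha_i$ such that, for all $y$ near zero,

$$|F_i(\widetilde x+y)-F_i(\widetilde x)-P_i(y)|\leqslant K\sum_{d\in Z_i}|y|^d. \tag{4}$$

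The truncation is *regular in the direction* $h\in\mathbb R^n$ if $P(h)=0$ and $P'(h)$ is surjective.

For a cube $Q=[-r,r]^m$, $r>0$, let $\Gamma_i=\{u\in Q:\ |u_i|=r\}$ be the $i$th pair of opposite faces. We need the classical Poincaré–Miranda theorem [11, 12] in the following form.

**Proposition 1.** *If $g:Q\to\mathbb R^m$ is continuous and $u_ig_i(u)>0$ on $\Gamma_i$ for every $i$, then $g$ has a zero in $Q$.*

For completeness, here is its standard derivation from Brouwer's theorem, which states that a continuous mapping of $Q$ into itself has a fixed point. Let $\pi:\mathbb R^m\to Q$ clip each coordinate to $[-r,r]$, and take $u$ with $u=\pi(u-g(u))$. The sign condition excludes $u_i=\pm r$. Hence no coordinate was clipped, and $g(u)=0$.

## 3. STABILITY OF THE SOLUTION SET AND OF A STRICT SOLUTION

**Theorem 1.** *Let (2) hold. Suppose that at some point $\widetilde x\in X_0\cap\operatorname{int}B$ the mapping $F$ has a $\lambda$-truncation $P$ that is regular in a direction $h$. Then $\Phi(\sigma)\neq\varnothing$ for all $\sigma$ near $\sigma_0$, and any approximate solutions satisfy*

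$$\operatorname{dist}(x(\sigma),X_0)\to0\quad\text{as}\quad\sigma\to\sigma_0 .$$

*In particular, if $X_0=\{\widetilde x\}$, then $x(\sigma)\to\widetilde x$.*

**Proof of Theorem 1.** Move the origin to $\widetilde x$, so that $0\in X_0\cap\operatorname{int}B$ and $F(0)=0$.

Choose a matrix $A$ with $P'(h)A=I$. Since $P(h+Au)=u+o(\|u\|)$, on a sufficiently small cube $Q=[-r,r]^m$ we have $|P_i(h+Au)-u_i|<r$ for all $i$. Therefore

$$u_iP_i(h+Au)>0\quad\text{on }\Gamma_i,\qquad i=1,\dots,m. \tag{5}$$

For $t>0$ define $\xi_t:Q\to\mathbb R^n$ by

$$\xi_t(u)=(t^{\lambda_1}y_1,\dots,t^{\lambda_n}y_n),\qquad y=h+Au.$$

As $t\to0$, we have $\xi_t\to0$ uniformly, so $\xi_t(Q)\subset B$ for small $t$. Moreover, $P_i(\xi_t(u))=t^{\alpha_i}P_i(y)$ and $|\xi_t(u)|^d=t^{\langle\lambda,d\rangle}|y|^d$. Thus (4) gives

$$\big|t^{-\alpha_i}F_i(\xi_t(u))-P_i(h+Au)\big|\leqslant K\sum_{d\in Z_i}t^{\langle\lambda,d\rangle-\alpha_i}|h+Au|^d\to0 \tag{6}$$

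uniformly on $Q$.

A continuous function that is positive on a compact set stays positive under small uniform perturbations. Hence, by (5) and (6), $u_iF_i(\xi_t(u))>0$ on $\Gamma_i$ for all $i$ and all small $t$. Fix such a $t$. For the same reason, (2) provides a neighborhood $O_t$ of $\sigma_0$ such that

$$u_iF_i(\xi_t(u),\sigma)>0\quad\text{on }\Gamma_i,\qquad i=1,\dots,m,\quad\sigma\in O_t. \tag{7}$$

By Proposition 1, *the set $\Phi(\sigma)$ meets $\xi_t(Q)$ for every $\sigma\in O_t$.* In particular, it is non-empty, and (3) yields

$$f(x(\sigma),\sigma)\leqslant\max_{u\in Q}f(\xi_t(u),\sigma)+\psi(\sigma),\qquad\sigma\in O_t\setminus\{\sigma_0\}. \tag{8}$$

Since $B$ is compact, it remains to show that $\bar x\in X_0$ whenever $\sigma_k\to\sigma_0$ and $x(\sigma_k)\to\bar x$. By (2) and continuity, $F(\bar x)=\lim F(x(\sigma_k),\sigma_k)=0$, and (8) becomes in the limit

$$f(\bar x)\leqslant\max_{u\in Q}f(\xi_t(u)).$$

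This holds for every small $t$. Letting $t\to0$, we get $f(\bar x)\leqslant f(0)$. So $\bar x$ is feasible and optimal, which proves Theorem 1.

*Remark 1.* In [1], $\Sigma$ is a neighborhood of $\sigma_0$ in $\mathbb R^m$, and $F(x,\sigma)=G(x)-\sigma$ with a continuous mapping $G$. Then $G$ and $F$ have the same truncations, and (2) reduces to the uniform convergence of $f(\cdot,\sigma)$ assumed there. In this case Theorem 1 is [1, Theorem 2]. If, in addition, the center $x_0$ is the strict solution, then $X_0=\{x_0\}$ and we obtain [1, Theorem 1]. The assumption of [1] that the sets $\Phi(\sigma)$ are non-empty is not needed.

Let us see what the construction gives for the mapping of [1, Example 11].

*Example 1.* Let $F(x)=P(x)=(x_1^2+x_2^3,\ x_2^2+x_3^3)$, $\widetilde x=0$, $\lambda=(9,6,4)$, and $h=(1,-1,-1)$. With $Au=(u_1/2,\,0,\,u_2/3)$ and $r=1$, the set $\xi_t(Q)$ is the rectangle

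$$\tfrac12t^9\leqslant x_1\leqslant\tfrac32t^9,\qquad x_2=-t^6,\qquad-\tfrac43t^4\leqslant x_3\leqslant-\tfrac23t^4 .$$

On one pair of opposite sides $F_1$ equals $-\frac34t^{18}$ and $\frac54t^{18}$. On the other pair $F_2$ equals $-\frac{37}{27}t^{12}$ and $\frac{19}{27}t^{12}$. The orders of magnitude differ, but only the signs enter the proof.

## 4. THE ROLE OF REGULARITY AND OF BROUWER'S THEOREM

Regularity was used only to obtain (5), and any continuous mapping $u\mapsto y(u)$ with $u_iP_i(y(u))>0$ on $\Gamma_i$ could replace $h+Au$. For $m=1$ it is therefore enough that $P$ take values of both signs. This covers the constraint $x^3=\sigma$ at zero, whose truncation has no regular direction.

The Hölder estimate quoted from [2] in [1, Proposition 1] was not needed, but it follows from the same inequalities.

*Remark 2.* Let $F(x,\sigma)=G(x)-\sigma$, $\widetilde x=0$, and $\sigma_0=0$. By (5) and (6), there is $c>0$ such that $u_iG_i(\xi_t(u))>crt^{\alpha_i}$ on $\Gamma_i$ for all $i$ and all small $t$. Hence the inequalities in (7) hold whenever $|\sigma_i|\leqslant ct^{\alpha_i}$ for all $i$. For small $\sigma\ne0$, take $t=\max_i(|\sigma_i|/c)^{1/\alpha_i}$. Proposition 1 gives a solution of $G(x)=\sigma$ with

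$$|x_j|\leqslant C\max_i|\sigma_i|^{\lambda_j/\alpha_i},\qquad j=1,\dots,n,$$

where $C$ does not depend on $\sigma$.

One may ask whether the proof could also dispense with Brouwer's theorem. The next example, a construction of a familiar kind, shows that any proof of [1, Theorem 1] also proves the no-retraction theorem, an equivalent form of Brouwer's. This is so already for a linear truncation.

*Example 2.* Suppose that $\rho$ is a continuous retraction of $B_1(0)\subset\mathbb R^m$ onto its boundary. Let $n=m$, $B=B_2(0)$, $\Sigma=B_1(0)$, $\sigma_0=0$, and $f(x,\sigma)=\|x\|$. For $k\geqslant1$ put $a_k=(4^{-k},0,\dots,0)$ and $r_k=16^{-k}$. The balls $D_k=B_{r_k}(a_k)$ are pairwise disjoint and accumulate only at zero. Define

$$G(x)=\begin{cases}a_k+r_k\,\rho\big((x-a_k)/r_k\big),&x\in D_k,\\ x,&x\in B_1(0)\setminus\bigcup_kD_k,\\ (2-\|x\|)\,x,&1\leqslant\|x\|\leqslant2.\end{cases}$$

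On $D_k$ we have $\|G(x)-x\|\leqslant2r_k\leqslant4\|x\|^2$. Thus $G$ is continuous, and $P(y)=y$ is its $(1,\dots,1)$-truncation at zero, regular in the direction $h=0$. The outer annulus is mapped onto $\Sigma$, so the constraint $G(x)=\sigma$ is always solvable in $B$. For $\sigma=0$ the origin is the strict solution, and all hypotheses of [1, Theorem 1] hold.

However, $G$ maps each $D_k$ into its boundary, so $G(x)=a_k$ has no solution in $B_1(0)$. Since $a_k\to0$, the origin is not stable. Hence that theorem rules out the existence of $\rho$.
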